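\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rs}{\mathsf{s}}
\newcommand{\rw}{\mathsf{w}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\Large\bf The Capacity Region of the Gaussian Cognitive\\[1mm]
Interference Channel with State to Within Half a Bit}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The real Gaussian cognitive interference channel with state of Duan and Liang is studied. A message held by both transmitters is required at both receivers, and a second message goes from transmitter 2 to receiver 2. A Gaussian state, known noncausally to transmitter 2 alone, reaches the receivers with arbitrary gains. Let $a\neq0$ be the gain from transmitter 2 to receiver 1, with the direct gains and the noise variances normalized to one. For all values of the channel parameters, an explicit inner bound with Gaussian codebooks is shown to lie within half a bit per message of the capacity region. For $|a|=1$ the gap is zero and the capacity region is determined. For $|a|\leq1$ the sum capacity is determined. Neither result restricts the remaining parameters. Finally, for every $a$ with $|a|\neq1$, channels are constructed on which a non-Gaussian auxiliary variable achieves rates outside this inner bound, even when the bound includes time sharing at fixed powers. The main tool of the converse is an entropy inequality that treats the two receivers jointly.
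\end{abstract}

\section{Introduction}

Interference limits the throughput of most wireless networks, and the capacity region of the Gaussian interference channel is known only in special regimes. It is, however, known to within one bit for all parameters \cite{ETW}. A constant gap is also known for the cognitive interference channel, in which one transmitter has both messages \cite{RTD}. If the cognitive receiver must decode both messages as well, the capacity region is known exactly \cite{Liang09}.

Less is known when the channel is also driven by a state that a transmitter learns in advance. The point-to-point problem was solved by Gel'fand and Pinsker \cite{GP} and by Costa \cite{Costa}. Somekh-Baruch, Shamai and Verd\'u solved the cooperative multiple-access channel with one informed encoder \cite{SSVmac}, and studied a cognitive channel in which each receiver wants only its own message \cite{SSVcog}. Duan and Liang \cite{DL} introduced the model in which the shared message is required at both receivers. They found its capacity region when the state is also available at receiver 2. For the Gaussian channel with the state at transmitter 2 only, they identified the boundary points at which their inner and outer bounds happen to meet, and they obtained the whole region under less noisy conditions.

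In this paper, we study the latter Gaussian channel with no ordering imposed on the receivers. The difficulty is that one message has to be protected against two differently scaled copies of the state. This difficulty is already present in the compound dirty paper channel \cite{KELW,NEC,PS}, whose two-receiver version with scaled states is obtained from our model by removing transmitter 1 and the private message. For equal noise variances, Rini and Shamai \cite{RS} determined the capacity of that version to within four bits. Ghabeli and Rini \cite{GR} gave a constant-gap result for a state-dependent Gaussian broadcast channel with a common message. These models have no uninformed transmitter. To our knowledge, no constant-gap result was available for the channel of \cite{DL}.

Our results are as follows. The gain from transmitter 2 to receiver 1 is denoted by $a$, and is assumed to be nonzero because the case $a=0$ is elementary.

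We first give an inner bound $\cR$ with Gaussian codebooks. It adds to the schemes of \cite{DL} a layer that carries the common message to receiver 1 alone. This idea is taken from the compound and broadcast schemes in \cite{KELW,SS,NEC}. We prove that $\cR$ is within half a bit per message of the capacity region for all parameters (Theorem \ref{th:gap}). The Gaussian inner bounds of \cite{DL} are not within any constant (Remark \ref{rem:old}).

We then obtain exact results. For $|a|=1$ we determine the whole capacity region (Theorem \ref{th:one}), and for $|a|\leq1$ we determine the sum capacity (Theorem \ref{th:sum}). In both cases the other parameters are arbitrary. For $1/2\leq a^2\leq2$ we derive a new outer bound. When $1/2\leq a^2\leq1$, it yields further boundary points under a condition that can be checked by a four-parameter maximization (Theorem \ref{th:partial}).

Finally, we show that the gap cannot be removed for any other value of $|a|$. Whenever $|a|\neq1$, there are channels for which $\cR$ is strictly smaller than the capacity region (Theorem \ref{th:strict}). The proof uses Hermite perturbations. Abbe and Zheng \cite{AZ} brought this method to Gaussian networks, and \cite{HK} is a recent application.

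The main new ingredient is Lemma \ref{lem:ent}. It resembles the entropic Brascamp--Lieb inequalities, except that a marginal entropy appears on the same side as the joint entropy. Its proof examines a minimizing distribution, as in \cite{GN}. We combine a Fisher information identity, in the spirit of \cite{CC}, with a second-order perturbation condition of the kind used in \cite{GA}. An inequality for $2\times2$ matrices then forces the outputs of the minimizer to be Gaussian.

Section \ref{sec:model} defines the channel. Section \ref{sec:bounds} contains the inner and outer bounds, Section \ref{sec:cap} the capacity theorems, and Section \ref{sec:concl} some closing remarks. The longer proofs are in the appendices.

\section{Channel Model}\label{sec:model}

At time $i$, receivers 1 and 2 observe
\[
Y_i=X_{1i}+aX_{2i}+S_i+N_{1i},\qquad Z_i=bX_{1i}+X_{2i}+cS_i+N_{2i}.
\]
All quantities are real. The noises are standard Gaussian, the state is $\mathcal N(0,Q)$ and independent of the noises, and all are i.i.d.\ over time.

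\begin{definition}
A code of length $n$ and rates $(R_1,R_2)$ carries uniform messages $W_1,W_2$, which are independent of each other and of $S^n$. The input $X_1^n$ is a function of $W_1$, the input $X_2^n$ is a function of $(W_1,W_2,S^n)$, and $\sum_iX_{ki}^2\leq nP_k$. Receiver 1 estimates $W_1$ from $Y^n$, and receiver 2 estimates $(W_1,W_2)$ from $Z^n$. The capacity region $\cC$ is the closure of the set of rate pairs for which the average error probability can be made to vanish as $n\to\infty$.
\end{definition}

Logarithms are natural, so half a bit is $\frac12\log2$. We write $\Gamma(x)=\frac12\log(1+x)$ and $x^+=\max\{x,0\}$. If $a=0$, then $\cC$ is the multiple-access region of \cite{SSVmac} intersected with $R_1\leq\Gamma(P_1/(1+Q))$: both are outer bounds, and \cite[Corollary 1]{DL} with constant $T$ achieves their intersection. \emph{We assume $a\neq0$ from now on.}

We divide $Y$ by $a$ and rescale $X_1$ and $S$. This gives the equivalent channel
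\begin{equation}\label{eq:model}
Y_k=b_kX_1+X_2+c_kS+N_k,\qquad k=1,2,
\end{equation}
in which $X_1$ has power at most one, $S\sim\mathcal N(0,1)$, $N_k$ has variance $\sigma_k$, and
\[
(b_1,c_1,\sigma_1)=\big(\sqrt{P_1}/a,\ \sqrt Q/a,\ a^{-2}\big),\qquad
(b_2,c_2,\sigma_2)=\big(b\sqrt{P_1},\ c\sqrt Q,\ 1\big).
\]
We denote the stronger and the weaker receiver by $\rs$ and $\rw$. Thus $(\rs,\rw)=(2,1)$ if $|a|\leq1$, and $(\rs,\rw)=(1,2)$ otherwise. We set $\Delta=\sigma_\rw-\sigma_\rs\geq0$.

\section{Inner and Outer Bounds}\label{sec:bounds}

\subsection{Inner Bound}

We begin with an achievable region for general distributions. The variable $J$ is used for time sharing, $T$ is a layer for both receivers, and $U_k$ is a layer for receiver $k$.

\begin{lemma}\label{lem:code}
Let $P_JP_{X_1|J}P_SP_{TU_1U_2X_2|JX_1S}$ satisfy the power constraints in expectation, with $J$ finite-valued and all the informations below finite. Set
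\begin{align*}
A_k&=I(X_1;Y_k|J),\qquad g_k=I(T;Y_k|JX_1)-I(T;S|JX_1),\\
r_\rw&=I(U_\rw;Y_\rw|JX_1T)-I(U_\rw;S|JX_1T),\\
r_\rs&=I(U_\rs;Y_\rs|JX_1T)-I(U_\rs;SU_\rw|JX_1T).
\end{align*}
If $r_2\geq0$, then $\cC$ contains every nonnegative pair satisfying
\begin{equation}\label{eq:inner}
\begin{aligned}
R_1&\leq A_1+g_1+r_1,&\qquad R_1+R_2&\leq A_1+g_1+r_1+r_2,\\
R_2&\leq g_2+r_2,& R_1+R_2&\leq A_2+g_2+r_2.
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
The scheme combines the superposition and rate splitting of \cite{DL} with the indirect decoding of \cite{NEC}. See Appendix \ref{app:code}.
\end{proof}

A \emph{parameter vector} is a real vector $(\rho_1,\rho_2,\beta,p,q)$ with
\[
0\leq q\leq p\leq P,\qquad\text{where}\quad P=P_2-\rho_1^2-\rho_2^2 .
\]
For such a vector we put $d_k=c_k+\rho_2$ and
\begin{equation}\label{eq:gauss}
\begin{gathered}
A_k=\Gamma\Big(\frac{(b_k+\rho_1)^2}{P+d_k^2+\sigma_k}\Big),\qquad
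r_\rs=\Gamma\Big(\frac q{\sigma_\rs}\Big),\qquad
r_\rw=\frac12\log\frac{p+\sigma_\rw}{q+\sigma_\rw},\\
g_k(\sigma)=\frac12\log\frac{P+d_k^2+\sigma}{(d_k-\beta\sqrt{P-p})^2+(1+\beta^2)(p+\sigma)},\qquad g_k=g_k(\sigma_k).
\end{gathered}
\end{equation}
Expanding the squares gives the identity
\begin{equation}\label{eq:loss}
g_k=\frac12\log\frac{P+\sigma_k}{p+\sigma_k}-\ell_k,\qquad
\ell_k=\Gamma\bigg(\frac{\big(\beta(P+\sigma_k)-d_k\sqrt{P-p}\big)^2}{(p+\sigma_k)(P+d_k^2+\sigma_k)}\bigg).
\end{equation}
Thus $\ell_k\geq0$ is the loss caused by a dirty paper coefficient that is not matched to receiver $k$.

\begin{proposition}[Inner Bound]\label{prop:inner}
Let $\cR$ be the closure of the set of nonnegative pairs that satisfy \eqref{eq:inner} with the quantities \eqref{eq:gauss} averaged over some finite mixture of parameter vectors. Then $\cR\subseteq\cC$.
\end{proposition}
\begin{proof}
Let $J$ select the parameter vector. Given $J$, let $X_1,S,G,X',X''$ be independent centered Gaussian variables with variances $1,1,1,p-q,q$, and set
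\begin{equation}\label{eq:dist}
X=\sqrt{P-p}\,G+X'+X'',\qquad X_2=\rho_1X_1+\rho_2S+X,\qquad T=G+\beta S.
\end{equation}
This gives $A_k$ and $g_k$ as in \eqref{eq:gauss}. Given $(X_1,T)$, receiver $k$ sees $X'+X''+\tilde d_kS+N_k$, where $\tilde d_k=d_k-\beta\sqrt{P-p}$. Costa's choices
\[
U_\rw=X'+\frac{p-q}{p+\sigma_\rw}\tilde d_\rw S,\qquad
U_\rs=X''+\frac q{q+\sigma_\rs}(\tilde d_\rs S+X')
\]
then give $r_\rw$ and $r_\rs$.
\end{proof}

\begin{remark}\label{rem:old}
The Gaussian schemes in \cite[Propositions 1, 3 and 4]{DL} use parameter vectors with $r_1=0$. This restriction can cost an unbounded amount. Take $a=1$ and $c=0$, and let $Q\to\infty$. Then $A_1\to0$. Keeping $g_1$ above a positive constant forces $|\beta|\to\infty$, and hence $g_2\to-\infty$. So the largest $R_1$ of those schemes tends to zero. In contrast, the choice $\beta=0$, $p=P=P_2$ and $r_1=r_2$ achieves $R_1=\frac12\Gamma(P_2)$ for every $Q$.
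\end{remark}

The following test for membership in $\cR$ is used in our capacity theorems.

\begin{lemma}\label{lem:test}
Let $R_1,R_2,\delta\geq0$. Suppose that some parameter vector satisfies
\begin{equation}\label{eq:test}
R_1\leq A_1+g_1+r_1+\delta,\qquad R_2\leq r_2+\delta,\qquad R_1+R_2\leq A_2+g_2+r_2+\delta.
\end{equation}
Then $((R_1-\delta)^+,(R_2-\delta)^+)\in\cR$.
\end{lemma}
\begin{proof}
If $g_1,g_2\geq0$, the reduced pair satisfies \eqref{eq:test} with $\delta=0$, and this implies \eqref{eq:inner}. Otherwise we pass to a vector $(\rho_1,\rho_2,0,P,q')$, for which both $g_k$ vanish. It suffices to choose $q'$ so that the new private rates satisfy $r_k'\geq r_k+g_k^+$.

If $g_\rs<0$, then $q'=q$ works by \eqref{eq:loss}. If $g_\rw<0$, choose $q'\in[q,P]$ with $r'_\rw=r_\rw$, and let $\kappa=e^{2r_\rw}$. Then
\[
\frac{P+\sigma_\rs}{q'+\sigma_\rs}=\kappa+\frac{(\kappa-1)\Delta}{q'+\sigma_\rs}\leq\kappa+\frac{(\kappa-1)\Delta}{q+\sigma_\rs}=\frac{p+\sigma_\rs}{q+\sigma_\rs}.
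\]
Hence $r'_\rs-r_\rs\geq\frac12\log\frac{P+\sigma_\rs}{p+\sigma_\rs}\geq g_\rs^+$.
\end{proof}

\subsection{Outer Bounds}

Fix a code for \eqref{eq:model}. We define
\[
\rho_1=\tfrac1n\E[X_1^n\cdot X_2^n],\qquad \rho_2=\tfrac1n\E[S^n\cdot X_2^n],\qquad X^n=X_2^n-\rho_1X_1^n-\rho_2S^n,
\]
and we define $P$, $d_k$ and $A_k$ from $(\rho_1,\rho_2)$ as above. Since $X_1^n$ and $S^n$ are independent,
\begin{equation}\label{eq:mom}
\E|X^n|^2\leq nP,\qquad \E[X^n\cdot S^n]=0 .
\end{equation}
Let $N_\sigma^n$ be independent white Gaussian noise of variance $\sigma$, and set
\begin{align*}
\hat g_k(\sigma)&=\tfrac12\log2\pi e(P+d_k^2+\sigma)-\tfrac1nh(X^n+d_kS^n+N_\sigma^n|W_1),\\
\hat r(\sigma)&=\tfrac1nI(X^n;X^n+N_\sigma^n|W_1S^n),\\
\hat\imath_k(\sigma)&=\tfrac1nI(S^n;W_1,X^n+d_kS^n+N^n_\sigma).
\end{align*}
All three are nonnegative, and the last two are nonincreasing in $\sigma$.

\begin{lemma}\label{lem:fano}
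For codes with vanishing error probability there is a sequence $\epsilon_n\to0$ such that
\begin{equation}\label{eq:fano}
R_1\leq A_k+\hat g_k(\sigma_k)+\epsilon_n\quad(k=1,2),\qquad R_2\leq\hat r(\sigma_2)+\epsilon_n.
\end{equation}
Moreover, for every code and every $\sigma>0$,
\begin{equation}\label{eq:split}
\hat g_k(\sigma)+\hat r(\sigma)=\Gamma\Big(\frac{P+d_k^2}\sigma\Big)-\hat\imath_k(\sigma)\leq\Gamma\Big(\frac P\sigma\Big).
\end{equation}
\end{lemma}
\begin{proof}
The power of $Y_k^n$ is at most $(b_k+\rho_1)^2+P+d_k^2+\sigma_k$, and $X_1^n$ is a function of $W_1$. Hence $I(W_1;Y_k^n)\leq n(A_k+\hat g_k(\sigma_k))$. Also $I(W_2;Y_2^n)\leq I(W_2;Y_2^n|W_1S^n)\leq n\hat r(\sigma_2)$. Fano's inequality now gives \eqref{eq:fano}.

The equality in \eqref{eq:split} is the chain rule together with the independence of $W_1$ and $S^n$. By \eqref{eq:mom}, a scalar multiple of $X^n+d_kS^n+N^n_\sigma$ estimates $S^n$ with mean square error at most $(P+\sigma)/(P+d_k^2+\sigma)$ per letter. Therefore $\hat\imath_k(\sigma)\geq\Gamma(d_k^2/(P+\sigma))$, which is the inequality in \eqref{eq:split}.
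\end{proof}

The bound \eqref{eq:split} concerns one receiver at a time. The next inequality couples the two. For a random vector $V$, let $D(V)$ denote the relative entropy of its law with respect to the standard Gaussian law of the same dimension.

\begin{lemma}[Entropy Inequality]\label{lem:ent}
Let $\mu_1,\mu_2\geq0$, $\mu_1+\mu_2=1$ and $\gamma\geq\max\{\mu_1,\mu_2\}$. Let $u_k,v_k$ be real numbers with $|u_k|<1$ and $\eta_k:=v_k^2/(1-u_k^2)\in[\frac12,1]$, and suppose that
\begin{equation}\label{eq:quad}
\sum_{k=1}^2\mu_k(u_kx+v_ky)^2\leq x^2+\gamma y^2\qquad\text{for all real }x,y.
\end{equation}
Let $V=(S,B)$ be any pair of random vectors in $\mathbb R^n$ with finite second moments and $D(V)<\infty$. Put $Y_k=u_kS+v_kB+\sqrt{1-u_k^2-v_k^2}\,G_k$, where $G_k$ is standard Gaussian and independent of $V$. Then
\[
\mu_1D(Y_1)+\mu_2D(Y_2)\leq\gamma D(V)+(1-\gamma)D(S).
\]
\end{lemma}
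\begin{proof}
See Appendix \ref{app:ent}.
\end{proof}

It follows that, at comparable noise levels, any code is dominated by one Gaussian common layer together with a split of the remaining rate.

\begin{lemma}\label{lem:compare}
Fix a code, a number $\nu>0$, and $\nu_1,\nu_2\in[\nu,2\nu]$. There exist $p\in[0,P]$, $\beta\in\mathbb R$ and $\xi_1,\xi_2\geq0$ such that
\[
\Gamma(p/\nu)=\hat r(\nu)+\xi_1+\xi_2,\qquad \hat g_k(\nu_k)\leq g_k(\nu_k)+\xi_k\quad(k=1,2).
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:compare}.
\end{proof}

\begin{proposition}[Outer Bound]\label{prop:outer}
Let $1/2\leq a^2\leq2$. For every $(R_1,R_2)\in\cC$ there are $\rho_1,\rho_2,\beta$ and $p\in[0,P]$ such that
\begin{equation}\label{eq:outer}
\begin{aligned}
R_2&\leq\Gamma(p/\sigma_\rs),\\
R_1+R_2&\leq\min\{A_1+g_1,\ A_2+g_2\}+\Gamma(p/\sigma_\rs),\\
2R_1+R_2&\leq A_1+g_1+A_2+g_2+\Gamma(p/\sigma_\rs).
\end{aligned}
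\end{equation}
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:compare} with $\nu=\sigma_\rs$ and $\nu_k=\sigma_k$. Since $\hat r(\sigma_2)\leq\hat r(\sigma_\rs)$, sums of the bounds in \eqref{eq:fano} give \eqref{eq:outer} up to $3\epsilon_n$. The parameters stay bounded as $n\to\infty$, because $g_k\to-\infty$ uniformly as $|\beta|\to\infty$. We pass to a convergent subsequence. The same argument shows that the set of pairs described by \eqref{eq:outer} is closed.
\end{proof}

\section{Capacity Theorems}\label{sec:cap}

\subsection{Gaussian Channel: Arbitrary Gains}

Our main result holds for all $a\neq0$ and all $b,c,P_1,P_2,Q$.

\begin{theorem}[Capacity to Within Half a Bit]\label{th:gap}
Let
\[
\delta=\Gamma\Big(\frac{\min\{P_2,\Delta\}}{\sigma_\rw}\Big)=
\begin{cases}
\Gamma(\min\{a^2P_2,\ 1-a^2\}),&|a|\leq1,\\
\Gamma(\min\{P_2,\ 1-a^{-2}\}),&|a|>1,
\end{cases}
\]
which is less than half a bit. Then $\cR\subseteq\cC$, and every $(R_1,R_2)\in\cC$ satisfies
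\[
\big((R_1-\delta)^+,(R_2-\delta)^+\big)\in\cR .
\]
\end{theorem}
\begin{proof}
We apply Lemma \ref{lem:compare} with both noise levels set to $\sigma_\rw$. We then modify the resulting Gaussian scheme so that the layer of the stronger receiver has power at least $\Delta$. The details are in Appendix \ref{app:gap}.
\end{proof}

\subsection{Gaussian Channel: $|a|=1$}

Here $\delta=0$, and the region can be written without time sharing.

\begin{theorem}[Capacity]\label{th:one}
If $|a|=1$, then for all $b,c,P_1,P_2,Q$ we have $\cC=\cR$. This region is the set of nonnegative pairs that satisfy \eqref{eq:outer}, with $\sigma_\rs=1$, for some $\rho_1,\rho_2,\beta$ and $p\in[0,P]$.
\end{theorem}
\begin{proof}
The converse is Proposition \ref{prop:outer}. Let a nonnegative pair satisfy \eqref{eq:outer}. Because $\sigma_1=\sigma_2=1$, varying $q$ gives every nonnegative split $r_1+r_2=\Gamma(p)$. Take $r_1=(R_1-A_1-g_1)^+$. The first two lines of \eqref{eq:outer} give $r_2\geq R_2\geq0$. The last two give $R_1+R_2\leq A_2+g_2+r_2$. Lemma \ref{lem:test} with $\delta=0$ shows that the pair is in $\cR$.
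\end{proof}

\subsection{Gaussian Channel: $|a|\leq1$}

The next result does not need Lemma \ref{lem:ent}. Its converse amounts to imposing the two outer bounds of \cite[Corollaries 2 and 3]{DL} with the same correlation parameters.

\begin{theorem}[Sum Capacity]\label{th:sum}
If $|a|\leq1$ and $0\leq\theta\leq1$, then for all $b,c,P_1,P_2,Q$,
\[
\max_{(R_1,R_2)\in\cC}(\theta R_1+R_2)=\max_{\rho_1^2+\rho_2^2\leq P_2}\big[\theta\min\{A_1,A_2\}+\Gamma(P)\big].
\]
The case $\theta=1$ is the sum capacity.
\end{theorem}
\begin{proof}
The choice $\beta=0$, $p=q=P$ achieves the pair $(\min\{A_1,A_2\},\Gamma(P))$. For the converse, write $\hat r(1)=\Gamma(t)$ with $0\leq t\leq P$. The conditional entropy power inequality gives $\hat r(\sigma_k)\geq\Gamma(t/\sigma_k)$, because $\sigma_k\geq1$. By \eqref{eq:split},
\[
\hat g_k(\sigma_k)+\hat r(1)\leq\Gamma(P/\sigma_k)+\Gamma(t)-\Gamma(t/\sigma_k)\leq\Gamma(P),
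\]
since the middle expression is nondecreasing in $t$. Thus \eqref{eq:fano} gives $R_2\leq\Gamma(P)+\epsilon_n$ and $R_1+R_2\leq\min\{A_1,A_2\}+\Gamma(P)+2\epsilon_n$. Add these with weights $1-\theta$ and $\theta$.
\end{proof}

Proposition \ref{prop:outer} also gives information about larger weights on $R_1$.

\begin{theorem}[Partial Boundary of Capacity Region]\label{th:partial}
Let $1/2\leq a^2\leq1$ and $1\leq\theta\leq2$. Let $(\rho_1,\rho_2,\beta,p)$ maximize
\begin{equation}\label{eq:obj}
(\theta-1)(A_1+g_1)+A_2+g_2+\Gamma(p),
\end{equation}
and put $R_1^*=A_1+g_1$ and $R_2^*=A_2+g_2+\Gamma(p)-R_1^*$. If $R_1^*\geq0$ and $0\leq R_2^*\leq\Gamma(p)$, then $(R_1^*,R_2^*)$ maximizes $\theta R_1+R_2$ over $\cC$.
\end{theorem}
\begin{proof}
Add the last two lines of \eqref{eq:outer} with weights $2-\theta$ and $\theta-1$. This bounds $\theta R_1+R_2$ by the maximum of \eqref{eq:obj}, which equals $\theta R_1^*+R_2^*$. The pair is achievable by Lemma \ref{lem:test} with $q=p$ and $\delta=0$.
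\end{proof}

\subsection{Gaussian Channel: $|a|\neq1$}

We finally show that the identity $\cC=\cR$ of Theorem \ref{th:one} does not extend to any other nonzero gain. Recall that $\cR$ allows time sharing among parameter vectors, each of which uses the powers $P_1$ and $P_2$.

\begin{theorem}[Strict Inclusion]\label{th:strict}
For every $a$ with $|a|\notin\{0,1\}$ and every $P_2>0$, there exist $b,c,P_1,Q$ and a rate $R_1$ such that $(R_1,0)\in\cC\setminus\cR$. If $a^2>2$ and $P_2<1-2/a^2$, they can be chosen so that $R_1$ exceeds the largest sum rate in $\cR$.
\end{theorem}
\begin{proof}
We make the state very strong at the weaker receiver and give it the opposite sign at the other. A Gaussian common layer then does not pay for itself, whereas a binary one built from a Hermite polynomial of high degree does. The details are in Appendix \ref{app:strict}.
\end{proof}

\section{Conclusion}\label{sec:concl}

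We determined the capacity region of the Gaussian cognitive interference channel with state known at transmitter 2 to within half a bit per message. We found the region exactly for $|a|=1$, and the sum capacity for $|a|\leq1$. The exact region for general $a$ remains open. By Theorem \ref{th:strict}, finding it will require a larger inner bound than $\cR$, so a sharper converse alone cannot close the gap.

\appendix
\vspace{8mm}
\noindent{\Large\bf Appendix}

\section{Proof of Lemma \ref{lem:code}}\label{app:code}

We describe the code for finite alphabets. The power constraints and the continuous alphabets are handled by the usual backoff and quantization \cite[Sections 3.3, 3.4 and 7.7]{EK}. Split $W_2$ into $(W_{21},W_{22})$ with rates $R_{22}=\min\{R_2,r_2\}$ and $R_{21}=R_2-R_{22}$. Fix a typical sequence $j^n$, known to all terminals. All distributions and informations below are conditioned on $J$.

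\emph{Code construction.} Let the index $l_i$ have rate $L_i$, for $i=0,1,2$. Draw $x_1^n(w_1)$ from $P_{X_1}$. On each such word, draw words $t^n(w_1,w_{21},l_0)$ from $P_{T|X_1}$. On each of these, independently draw $u_1^n(w_1,w_{21},l_0,l_1)$ from $P_{U_1|X_1T}$ and $u_2^n(w_1,w_{21},l_0,w_{22},l_2)$ from $P_{U_2|X_1T}$.

\emph{Encoding.} Transmitter 1 sends $x_1^n(w_1)$. Transmitter 2 selects $l_0$, $l_\rw$ and $l_\rs$ in this order. Each time it takes the first index whose word is jointly typical with $s^n$ and the words already selected. It then generates $x_2^n$ from $P_{X_2|X_1TU_1U_2S}$. By the covering lemma, the selection succeeds with high probability if
\begin{equation}\label{eq:cover}
L_0>I(T;S|X_1),\qquad L_\rw>I(U_\rw;S|X_1T),\qquad L_\rs>I(U_\rs;SU_\rw|X_1T).
\end{equation}
An index whose lower bound is zero is omitted.

\emph{Decoding.} Receiver 1 looks for the unique $w_1$ such that $(x_1^n,t^n,u_1^n,y_1^n)$ is typical for some values of the other indices. Receiver 2 looks for the unique $(w_1,w_2)$ such that $(x_1^n,t^n,u_2^n,y_2^n)$ is typical for some $(l_0,l_2)$. By the packing lemma it suffices that
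\begin{align*}
R_1+R_{21}+L_0+L_1&<I(X_1TU_1;Y_1),& R_1+R_2+L_0+L_2&<I(X_1TU_2;Y_2),\\
R_2+L_0+L_2&<I(TU_2;Y_2|X_1),& R_{22}+L_2&<I(U_2;Y_2|X_1T).
\end{align*}
The last three conditions correspond to a first wrong word in the layer $X_1$, $T$ or $U_2$. Words $t^n$ that the encoder rejected are conditioned on an event of probability tending to one, which does not affect these bounds. A condition whose message rates are all zero corresponds to no message error and is dropped. Letting the $L_i$ approach the bounds in \eqref{eq:cover} gives \eqref{eq:inner}.

\section{Proof of Lemma \ref{lem:ent}}\label{app:ent}

Throughout, $l=3-k$, and $D(B|S)=D(V)-D(S)$.

\medskip\noindent\emph{Step 1: an easy case.}
Write $Y_k=u_kS+\sqrt{1-u_k^2}\,B'$ with $B'=\pm\sqrt{\eta_k}\,B+\sqrt{1-\eta_k}\,G_k$. The entropy power inequality gives $h(B'|S)\geq\eta_kh(B|S)+(1-\eta_k)h(G_k)$, that is, $D(B'|S)\leq\eta_kD(B|S)$. By data processing,
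\[
D(Y_k)\leq D(S)+\eta_kD(B|S),\qquad D(Y_l)\leq D(S)+D(B|S).
\]
This proves the lemma if $\gamma\geq\mu_l+\mu_k\eta_k$ for some $k$. We may therefore assume
\begin{equation}\label{eq:hard}
\gamma<\mu_l+\mu_k\eta_k\qquad(k=1,2).
\end{equation}
In particular $\frac12\leq\gamma<1$ and $\mu_1,\mu_2>0$.

\medskip\noindent\emph{Step 2: a minimizer.}
Fix $\varrho\in(0,1)$ and redefine
\[
Y_k=\varrho(u_kS+v_kB)+\sqrt{1-\varrho^2(u_k^2+v_k^2)}\,G_k .
\]
We show that $\cD:=\gamma D(V)+(1-\gamma)D(S)-\sum_k\mu_kD(Y_k)$ is nonnegative. The lemma then follows as $\varrho\to1$, by lower semicontinuity of relative entropy.

Up to an additive constant,
\[
\cD=\tfrac12\E\Big[|S|^2+\gamma|B|^2-\varrho^2\sum_k\mu_k|u_kS+v_kB|^2\Big]-\gamma h(V)-(1-\gamma)h(S)+\sum_k\mu_kI(V;Y_k).
\]
By \eqref{eq:quad}, the quadratic form is at least $(1-\varrho^2)\gamma|V|^2$. The entropies grow at most logarithmically in $\E|V|^2$. Hence a minimizing sequence has bounded second moments, and a subsequence converges weakly. Along it, the quadratic term and the mutual informations are lower semicontinuous. So are $-h(V)$ and $-h(S)$. Indeed, up to a constant, $-h(V)$ is the relative entropy with respect to the density proportional to $e^{-|v|}$, minus $\E|V|$, and first moments converge. Thus a minimizer exists. From now on $V$ has the minimizing law.

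We use the inner product $\langle f,f'\rangle=\E[f\cdot f']$ on $\mathbb R^n$-valued random vectors, and we write $\Pi f=\E[f|S]$.

\medskip\noindent\emph{Step 3: the first-order condition.}
Let $e^{\phi_k}$ be the density of $Y_k$ with respect to the standard Gaussian law. Below, $C$ denotes finite constants. The sum of an integrable random vector and independent white Gaussian noise has a bounded smooth density, whose logarithm has a gradient of at most linear growth \cite[Proposition 2]{PW}. Thus $|\nabla\phi_k(z)|\leq C(1+|z|)$ and $\phi_k(z)\leq C+|z|^2/2$. Define
\[
\Phi(x,y)=\sum_k\mu_k\E[\phi_k(Y_k)|V=(x,y)],\qquad \Xi(x)=\E\,e^{\Phi(x,G_1)/\gamma}.
\]
Then $\nabla\Phi$ has at most linear growth, and \eqref{eq:quad} gives
\begin{equation}\label{eq:growth}
-C(1+|x|^2+|y|^2)\leq\Phi(x,y)\leq C+\tfrac12\varrho^2(|x|^2+\gamma|y|^2).
\end{equation}

Let $P^*$ be the law under which $S$ has density proportional to $\Xi(x)^\gamma$, and $B$ given $S=x$ has density $e^{\Phi(x,y)/\gamma}/\Xi(x)$. Both densities are relative to the standard Gaussian law. By \eqref{eq:growth}, the corresponding Lebesgue densities are at most
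\[
Ce^{-(1-\varrho^2)|x|^2/2}\qquad\text{and}\qquad e^{C(1+|x|^2)-(1-\varrho^2)|y|^2/2}.
\]
Jensen's inequality applied to $e^{(1-\varrho^2)|B|^2/4}$ gives $\E_{P^*}[|B|^2|S]\leq C(1+|S|^2)$. So $P^*$ has finite second moments and finite relative entropy.

For any competing $V'=(S',B')$ with outputs $Y_k'$, we have $D(Y_k')\geq\E\phi_k(Y_k')$, with equality for $V'=V$. Hence $V$ also minimizes $D(S')+\gamma D(B'|S')-\E\Phi(V')$. Up to a constant, this expression equals
\[
D(P_{S'}\|P_S^*)+\gamma D(P_{B'|S'}\|P^*_{B|S}|P_{S'}).
\]
Therefore $V$ has law $P^*$. Its log-density relative to the Gaussian law is $\Psi=\Phi/\gamma-(1-\gamma)\log\Xi+\text{const}$. Differentiating, with the domination supplied by \eqref{eq:growth}, we get
\begin{equation}\label{eq:grad}
\nabla_x\Psi=\Pi\nabla_x\Phi+\gamma^{-1}(\nabla_x\Phi-\Pi\nabla_x\Phi),\qquad \nabla_y\Psi=\gamma^{-1}\nabla_y\Phi,
\end{equation}
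where the gradients are evaluated at $V$. They are square integrable.

Next, $e^{\phi_k(z)}=\E\exp\Psi\big((\varrho u_kz,\varrho v_kz)+G'\big)$ for a Gaussian vector $G'$ whose law does not depend on $z$. Both $e^\Psi$ and its gradient are integrable under the standard Gaussian law, so this formula may be differentiated in the weak sense. The result is the usual projection identity for scores,
\begin{equation}\label{eq:score}
\nabla\phi_k(Y_k)=\varrho\,\E[u_k\nabla_x\Psi+v_k\nabla_y\Psi\,|\,Y_k].
\end{equation}

Write $\mu_k\nabla\phi_k(Y_k)=t_k\psi_k$, where $t_k\geq0$ and $\psi_k$ is a function of $Y_k$ of unit norm. Put $\bar\psi_k=\E[\psi_k|V]$, and define $2\times2$ matrices by
\begin{gather*}
F_{jk}=\langle\bar\psi_j,\bar\psi_k\rangle,\qquad F^0_{jk}=\langle\Pi\bar\psi_j,\Pi\bar\psi_k\rangle,\qquad M=F^0+\gamma^{-1}(F-F^0),\\
H_{jk}=u_ju_kM_{jk}+\gamma^{-1}v_jv_kF_{jk}.
\end{gather*}
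Note that $0\preceq F^0\preceq F\preceq M$ and $F_{kk}\leq1$. We have $\nabla_x\Phi=\varrho\sum_ku_kt_k\bar\psi_k$ and $\nabla_y\Phi=\varrho\sum_kv_kt_k\bar\psi_k$. Take the inner product of \eqref{eq:score} with $t_k\psi_k$, sum over $k$, and use \eqref{eq:grad}. With $t=(t_1,t_2)^T$ and $\Omega=\diag(1/\mu_1,1/\mu_2)$, this gives
\begin{equation}\label{eq:first}
t^T\Omega t=\varrho^2\,t^THt .
\end{equation}
We prove below that $H\preceq\Omega$. Then \eqref{eq:first} forces $t=0$. Hence $D(Y_1)=D(Y_2)=0$ at the minimizer, and the minimum of $\cD$ is nonnegative, as required.

\medskip\noindent\emph{Step 4: the second-order condition.}
Let $f(V)$ be scalar, bounded and centered. Multiply the law of $V$ by $1+\epsilon f$ and by $1-\epsilon f$, and average the two values of $\cD$. The average exceeds the minimum by
\[
\frac{\epsilon^2}2\Big(\gamma\|f\|^2+(1-\gamma)\|\Pi f\|^2-\sum_k\mu_k\|\E[f|Y_k]\|^2\Big)+O(\epsilon^4).
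\]
So the expression in parentheses is nonnegative. It does not change when a constant is added to $f$. By density and by summing over coordinates, it is nonnegative for every square integrable $\mathbb R^n$-valued $f(V)$. Since $|\langle f,\bar\psi_k\rangle|\leq\|\E[f|Y_k]\|$, we obtain
\begin{equation}\label{eq:second}
\sum_k\mu_k\langle f,\bar\psi_k\rangle^2\leq\|\Pi f\|^2+\gamma\|f-\Pi f\|^2 .
\end{equation}

For $z\in\mathbb R^2$, choose $f=\sum_kz_k[\Pi\bar\psi_k+\gamma^{-1}(\bar\psi_k-\Pi\bar\psi_k)]$. Then \eqref{eq:second} reads $z^TM\Omega^{-1}Mz\leq z^TMz$, and the Cauchy--Schwarz inequality gives $z^TMz\leq z^T\Omega z$. The same argument applies to \eqref{eq:quad} with $x=u^Tz$ and $y=v^Tz/\gamma$, where $u=(u_1,u_2)^T$ and $v=(v_1,v_2)^T$. Thus
\begin{equation}\label{eq:dual}
M\preceq\Omega,\qquad uu^T+\gamma^{-1}vv^T\preceq\Omega .
\end{equation}

\medskip\noindent\emph{Step 5: proof that $H\preceq\Omega$.}
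Let $\tau_k=\mu_l/\mu_k=1/\mu_k-1$, so that $\tau_1\tau_2=1$. Set
\[
m_k=\frac{1/\mu_k-M_{kk}}{\tau_k},\qquad m=\sqrt{m_1m_2},\qquad \omega=|F_{12}|\leq1 .
\]
By \eqref{eq:dual}, $|M_{12}|\leq m$. Since $\gamma\geq\mu_k$, we have $M_{kk}\leq F^0_{kk}+(1-F^0_{kk})/\mu_k$, which means $F^0_{kk}\leq m_k$. Hence $|F^0_{12}|\leq m$ too. The matrix $2F-M=(2\gamma-1)M+2(1-\gamma)F^0$ is a convex combination of $M$ and $F^0$. Therefore
\begin{equation}\label{eq:off}
\omega+|M_{12}-F_{12}|=\max\{|M_{12}|,\ |2F_{12}-M_{12}|\}\leq m .
\end{equation}

Now take $f=\bar\psi_k$ in \eqref{eq:second} and add $\mu_kM_{kk}$ to both sides. Because $\mu_k\leq\gamma\leq1$, we have $\gamma+\mu_k/\gamma\leq1+\mu_k$, and so
\[
\mu_l\omega^2+\mu_kM_{kk}\leq(1+\mu_k)F_{kk}-\mu_kF_{kk}^2=1-(1-F_{kk})(1-\mu_kF_{kk})\leq1 .
\]
This says that $\omega^2\leq m_k$. Put $n_k=1+(1-F_{kk})/(2\tau_k)$. From $M_{kk}\geq F_{kk}$ we get $m_k\leq2n_k-1\leq n_k^2$. Consequently
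\begin{equation}\label{eq:cross}
m\omega\leq\min\{m_1n_2,\ m_2n_1,\ n_1n_2\}.
\end{equation}

Define
\[
e_k=\frac{(1-u_k^2)/\mu_k-v_k^2/\gamma}{\tau_k}=\frac{v_k^2}\gamma\cdot\frac{\gamma-\mu_k\eta_k}{\eta_k\mu_l}.
\]
By $\gamma\geq\mu_k$, \eqref{eq:hard} and $\eta_k\geq\frac12$, we have $0\leq e_k\leq2v_k^2/\gamma$. The diagonal entries of $\Omega-H$ therefore satisfy
\begin{equation}\label{eq:diag}
\frac{1/\mu_k-H_{kk}}{\tau_k}=u_k^2m_k+e_k+\frac{v_k^2(1-F_{kk})}{\gamma\tau_k}\geq u_k^2m_k+e_kn_k\geq0 .
\end{equation}
The second inequality in \eqref{eq:dual} gives $(u_1u_2+v_1v_2/\gamma)^2\leq(u_1^2+e_1)(u_2^2+e_2)$. Write
\[
H_{12}=(M_{12}-F_{12})u_1u_2+F_{12}(u_1u_2+v_1v_2/\gamma).
\]
Using \eqref{eq:off}, the Cauchy--Schwarz inequality and \eqref{eq:cross}, we find
\begin{align*}
H_{12}^2&\leq m\big[(m-\omega)u_1^2u_2^2+\omega(u_1^2+e_1)(u_2^2+e_2)\big]\\
&=m_1m_2u_1^2u_2^2+m\omega(u_1^2e_2+u_2^2e_1+e_1e_2)\\
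&\leq(u_1^2m_1+e_1n_1)(u_2^2m_2+e_2n_2).
\end{align*}
By \eqref{eq:diag} and $\tau_1\tau_2=1$, the matrix $\Omega-H$ has nonnegative diagonal entries and a nonnegative determinant. This completes the proof.

\section{Proof of Lemma \ref{lem:compare}}\label{app:compare}

Write $\hat r=\hat r(\nu)$ and $\hat g_k=\hat g_k(\nu_k)$. If $P=0$, these vanish and we take $p=\beta=\xi_k=0$. Assume $P>0$.

\medskip\noindent\emph{Choice of the Gaussian law.}
Let $K=\diag(P+\nu,1)$ and $\mathbf d_k=(1,d_k)^T$. For a $2\times2$ matrix $\Sigma\succ0$, define
\begin{gather*}
\zeta=\frac{\det\Sigma}{\Sigma_{22}},\qquad \lambda_k=\mathbf d_k^T\Sigma\mathbf d_k+\nu_k-\nu,\\
r[\Sigma]=\frac12\log\frac\zeta\nu,\qquad g_k[\Sigma]=\frac12\log\frac{(P+d_k^2+\nu_k)\Sigma_{22}}{\lambda_k}.
\end{gather*}
For each $I\subseteq\{1,2\}$, let $f_I=r[\Sigma]-\hat r+\sum_{k\in I}(g_k[\Sigma]-\hat g_k)$. We maximize $\min_If_I$ subject to $0\prec\Sigma\preceq K$ and $r[\Sigma]\geq0$. On this set $\lambda_k\geq\zeta\geq\nu$ and $\zeta\leq P+\nu$, so the objective tends to $-\infty$ as $\Sigma_{22}\to0$. Hence the maximum is attained. Let $\Sigma$ be a maximizer and $t$ the maximum value. We claim that $t\geq0$.

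No direction $\Sigma'-\Sigma$ with $\Sigma'\preceq K$ has a positive derivative for all the active functions, namely the $f_I$ that equal $t$, and also $r[\cdot]$ if $r[\Sigma]=0$. By separation, there are weights $\alpha_I,\alpha\geq0$, not all zero and supported on the active functions, with the following property. The function
\[
L=\sum_I\alpha_If_I+\alpha(r[\cdot]-\hat r)=\gamma(r[\cdot]-\hat r)+\sum_k\mu_k(g_k[\cdot]-\hat g_k)
\]
and the matrix $\Theta=2\nabla L(\Sigma)$ satisfy
\begin{equation}\label{eq:kkt}
\tr\Theta(\Sigma'-\Sigma)\leq0\qquad\text{for all symmetric }\Sigma'\preceq K.
\end{equation}
Here $\mu_k=\sum_{I\ni k}\alpha_I$ and $\gamma=\alpha+\sum_I\alpha_I\geq\mu_k$. Taking $\Sigma'=\Sigma-zz^T$ shows that $\Theta\succeq0$.

If $\mu_1=\mu_2=0$, then \eqref{eq:kkt} says that $\Sigma$ maximizes the concave function $r[\cdot]$. So $r[\Sigma]=\Gamma(P/\nu)>0$ and $\alpha=0$. Then $\alpha_\emptyset>0$, and $t=f_\emptyset\geq0$ by \eqref{eq:split}.

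\medskip\noindent\emph{Application of Lemma \ref{lem:ent}.}
Otherwise we scale the weights so that $\mu_1+\mu_2=1$. Then
\[
\Theta=\gamma\Sigma^{-1}+(1-\gamma)\diag(0,1/\Sigma_{22})-\sum_k\mu_k\mathbf d_k\mathbf d_k^T/\lambda_k .
\]
Let $\tilde X^n=X^n+N_\nu^n$, and set
\[
S'=\frac{S^n}{\sqrt{\Sigma_{22}}},\qquad
B'=\frac{\tilde X^n-(\Sigma_{12}/\Sigma_{22})S^n}{\sqrt\zeta},\qquad
Y_k'=\frac{\tilde X^n+d_kS^n+\sqrt{\nu_k-\nu}\,G_k}{\sqrt{\lambda_k}} .
\]
These vectors are related as in Lemma \ref{lem:ent}, with $\eta_k=\zeta/(\zeta+\nu_k-\nu)\in[\frac12,1]$. Condition \eqref{eq:quad} is the statement $\Theta\succeq0$ in the new coordinates.

By \eqref{eq:mom}, the per-letter second moment matrix $\hat K$ of $(\tilde X^n,S^n)$ satisfies $\hat K\preceq K$. Since $S^n$ is independent of $W_1$, the relative entropies given $W_1$, averaged over $W_1$, are
\begin{align*}
\tfrac1nD(S',B'|W_1)&=\tfrac12\tr\Sigma^{-1}(\hat K-\Sigma)+\tfrac12\log\Sigma_{22}+r[\Sigma]-\hat r,\\
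\tfrac1nD(S'|W_1)&=\tfrac12(\hat K-\Sigma)_{22}/\Sigma_{22}+\tfrac12\log\Sigma_{22},\\
\tfrac1nD(Y_k'|W_1)&=\tfrac12\mathbf d_k^T(\hat K-\Sigma)\mathbf d_k/\lambda_k+\tfrac12\log\Sigma_{22}-g_k[\Sigma]+\hat g_k .
\end{align*}
Apply Lemma \ref{lem:ent} for each value of $W_1$ and average. Together with \eqref{eq:kkt}, this gives
\[
0\leq\tfrac12\tr\Theta(\hat K-\Sigma)+L(\Sigma)\leq L(\Sigma)=t\sum_I\alpha_I-\alpha\hat r .
\]
As $\sum_I\alpha_I>0$ and $\hat r\geq0$, the claim $t\geq0$ follows.

\medskip\noindent\emph{Identification of the parameters.}
If $\Sigma\prec K$, multiplying $\Sigma$ by a factor slightly above one would increase every $f_I$. Hence $\Sigma^{-1}=K^{-1}+zz^T$ for some $z$ with $z_1\geq0$. Put $p=\zeta-\nu\in[0,P]$ and $\beta=z_2\sqrt{(p+\nu)/(P+\nu)}$. Since $(\Sigma^{-1})_{11}=1/\zeta$, the quadratic form of $\Sigma^{-1}$ is
\[
\frac{(x+\beta\sqrt{P-p}\,s)^2}{p+\nu}+(1+\beta^2)s^2 .
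\]
It follows that $r[\Sigma]=\Gamma(p/\nu)$ and $g_k[\Sigma]=g_k(\nu_k)$. The inequalities $f_I\geq0$ say that $\sum_k(\hat g_k-g_k(\nu_k))^+\leq\Gamma(p/\nu)-\hat r$. This gives the required $\xi_1$ and $\xi_2$.

\section{Proof of Theorem \ref{th:gap}}\label{app:gap}

For every code we find a parameter vector, with the same $(\rho_1,\rho_2)$, such that
\begin{equation}\label{eq:goal}
g_1+r_1\geq\hat g_1(\sigma_1)-\delta,\qquad
g_2+r_2\geq\hat g_2(\sigma_2)+\hat r(\sigma_2)-\delta,\qquad
r_2\geq\hat r(\sigma_2)-\delta .
\end{equation}
The theorem then follows from \eqref{eq:fano} and Lemma \ref{lem:test}, applied with $\delta+2\epsilon_n$, because $\cR$ is closed.

If $P\leq\Delta$, take $\beta=0$ and $p=q=P$. Then $g_k=0$ and $r_k\geq\Gamma(P/\sigma_k)-\delta$ for both $k$. So \eqref{eq:goal} follows from \eqref{eq:split}.

Now let $P>\Delta$, so that $\delta=\Gamma(\Delta/\sigma_\rw)$. For the variables in \eqref{eq:dist}, define
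\[
i_k(\sigma)=I(S;T,X+d_kS+N_\sigma)=\Gamma\Big(\beta^2+\frac{(d_k-\beta\sqrt{P-p})^2}{p+\sigma}\Big).
\]
In parallel with \eqref{eq:split}, we have
\begin{equation}\label{eq:split2}
g_k(\sigma)+\Gamma(p/\sigma)=\Gamma\big((P+d_k^2)/\sigma\big)-i_k(\sigma).
\end{equation}
Apply Lemma \ref{lem:compare} with $\nu=\nu_1=\nu_2=\sigma_\rw$. Call the resulting parameters $p_0,\beta_0,\xi_1,\xi_2$, and let $i_k^0$ be the corresponding value of $i_k(\sigma_\rw)$. Comparing \eqref{eq:split} with \eqref{eq:split2} gives
\begin{equation}\label{eq:icomp}
i_k^0\leq\hat\imath_k(\sigma_\rw)-\xi_{3-k}\leq\hat\imath_k(\sigma_k)-\xi_{3-k}.
\end{equation}

Set $r_1^0=\xi_1$ and $r_2^0=\hat r(\sigma_\rw)+\xi_2$. Their sum is $\Gamma(p_0/\sigma_\rw)$, so there is $q_0\in[0,p_0]$ with $\Gamma(q_0/\sigma_\rw)=r_\rs^0$. We choose
\[
p=\max\{p_0,\Delta\},\qquad q=\max\{q_0,\Delta\},\qquad \beta=\tau\beta_0,
\]
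where $\tau\in[0,1]$ satisfies $\tau^2(P-p_0)=P-p$. Jointly with $(X,S)$, the new $T$ is distributed as $\tau$ times the old one plus independent Gaussian noise of variance $1-\tau^2$. Hence $i_k(\sigma_\rw)\leq i_k^0$. The definitions of $p$ and $q$ also give
\begin{equation}\label{eq:elem}
r_\rs^0\leq\Gamma(q/\sigma_\rw)\leq r_\rs^0+\delta,\qquad
r_\rw^0-\delta\leq r_\rw\leq r_\rw^0,\qquad
\frac12\log\frac{q+\sigma_\rw}{q+\sigma_\rs}\leq\delta .
\end{equation}

Let $E_k=\Gamma((P+d_k^2)/\sigma_k)$. For the weaker receiver, \eqref{eq:split2} and \eqref{eq:elem} give
\[
g_\rw+r_\rw=E_\rw-i_\rw(\sigma_\rw)-\Gamma(q/\sigma_\rw)\geq E_\rw-i_\rw^0-r_\rs^0-\delta .
\]
For the stronger receiver, the formula for $i_\rs$ shows that $i_\rs(\sigma_\rs)\leq i_\rs(\sigma_\rw)+\frac12\log\frac{p+\sigma_\rw}{p+\sigma_\rs}$. Thus
\begin{align*}
g_\rs+r_\rs&=E_\rs-i_\rs(\sigma_\rs)-\frac12\log\frac{p+\sigma_\rs}{q+\sigma_\rs}\\
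&\geq E_\rs-i^0_\rs-r_\rw-\frac12\log\frac{q+\sigma_\rw}{q+\sigma_\rs}\ \geq\ E_\rs-i_\rs^0-r_\rw^0-\delta .
\end{align*}
By \eqref{eq:icomp} and \eqref{eq:split}, for both values of $k$,
\[
g_k+r_k\geq\hat g_k(\sigma_k)+\hat r(\sigma_k)+\xi_{3-k}-r^0_{3-k}-\delta .
\]
For $k=2$ this is the second inequality in \eqref{eq:goal}. For $k=1$ it implies the first, because $\hat r(\sigma_1)\geq\hat r(\sigma_\rw)$.

If $\rw=2$, the third inequality in \eqref{eq:goal} follows from $r_\rw\geq r_\rw^0-\delta$. If $\rs=2$, then \eqref{eq:elem} gives
\[
r_\rs\geq\Gamma\Big(\frac q{\sigma_\rw}\Big)+\frac12\log\frac{\sigma_\rw}{\sigma_\rs}-\delta
\geq\hat r(\sigma_\rw)+\frac12\log\frac{\sigma_\rw}{\sigma_\rs}-\delta\geq\hat r(\sigma_\rs)-\delta .
\]
The last step holds because $h(X^n+N^n_\sigma|W_1S^n)$ is nondecreasing in $\sigma$.

\section{Proof of Theorem \ref{th:strict}}\label{app:strict}

For fixed $a$, any $(b_1,b_2,c_1,c_2)$ with $b_1c_1\neq0$ arises from some $(b,c,P_1,Q)$, after changing the sign of $X_1$ or of $S$ if necessary. We may therefore choose the normalized gains directly.

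Let $\eta=(P_2+\sigma_\rs)/(P_2+\sigma_\rw)<1$, and fix $\kappa>1$ with $\kappa\eta\leq1$. Under the hypotheses of the second statement we have $\eta<\frac12$, and we then also require $(1+\kappa)\eta\leq1$. For $\rho=(\rho_1,\rho_2)$ define
\[
H(\rho)=A_\rs+\Gamma(P/\sigma_\rs).
\]
Take $c_\rs=-1-\sqrt{P_2}$, so that $d_\rs\leq-1$ for all $\rho$. Take $b_\rs>0$ so small that $(b_\rs+\sqrt{P_2})^2/(1+\sigma_\rs)<P_2/\sigma_\rs$. Then $H<H(0)$ on the circle $P=0$. Choose $0<\zeta_0<\zeta_1$ with $\Gamma(\zeta_0^2)<\max H<\Gamma(\zeta_1^2)$, and put
\[
c_\rw=L,\qquad b_\rw=\zeta L,\qquad \zeta\in[\zeta_0,\zeta_1].
\]
The estimates below hold for all large $L$, uniformly in $\zeta$ and in the parameter vector.

\medskip\noindent\emph{Step 1: a bound on $\cR$.}
We first show that $\kappa g_\rw\leq\ell_\rs$. We may assume $g_\rw>0$. Put $\omega=\sqrt{P-p}$ and $t=(|\beta|+\omega)^2$. From \eqref{eq:gauss},
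\[
1-e^{-2g_\rw}=\frac{\omega^2+2d_\rw\beta\omega-\beta^2(P+\sigma_\rw)}{P+d_\rw^2+\sigma_\rw}.
\]
Since also $g_\rw\leq\Gamma(P_2/\sigma_\rw)$, we get $g_\rw\leq K_1\min\{1,t/L\}$. The same identity forces $\beta>-\omega/(2d_\rw)$. As $d_\rs\leq-1$, it follows that $\beta(P+\sigma_\rs)-d_\rs\omega$ is at least a positive constant times $|\beta|+\omega$. By \eqref{eq:loss} and the concavity of $\Gamma$,
\[
\ell_\rs\geq\Gamma(K_2t)\geq\min\{1,t/L\}\,\Gamma(K_2L).
\]
The constants $K_1,K_2>0$ do not depend on $L$. Hence $\kappa g_\rw\leq\ell_\rs$ for large $L$.

Integrating $1/(x+\sigma_\rw)\leq\eta/(x+\sigma_\rs)$ over $[q,p]$ gives $r_\rs+r_\rw/\eta\leq\Gamma(p/\sigma_\rs)$. With \eqref{eq:loss}, we conclude that every parameter vector satisfies
\[
A_\rs+g_\rs+r_\rs+\kappa(A_\rw+g_\rw)+r_\rw/\eta\leq H+\kappa A_\rw .
\]
Define $R^*=\max_\rho(H+\kappa A_\rw)/(1+\kappa)$. The bounds \eqref{eq:inner} imply $R_1\leq A_k+g_k+r_k$ for both $k$, with averaged right-hand sides. Weighting them by $1$ for $k=\rs$ and by $\kappa$ for $k=\rw$ shows that $R_1\leq R^*$ on $\cR$. In the setting of the second statement, $\rs=1$ and $1+\kappa\leq1/\eta$. The two sum-rate bounds in \eqref{eq:inner} then give $R_1+R_2\leq R^*$ on $\cR$. It remains to achieve some $R_1>R^*$.

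\medskip\noindent\emph{Step 2: choice of $\zeta$.}
As $L\to\infty$, $A_\rw\to\Gamma(\zeta^2)$ uniformly. For large $L$, every maximizer of $H+\kappa A_\rw$ therefore nearly maximizes $H$, and so has $P>0$. At such maximizers, $H>A_\rw$ if $\zeta=\zeta_0$, and $H<A_\rw$ if $\zeta=\zeta_1$.

The set of $\zeta$ admitting a maximizer with $H\geq A_\rw$ is closed, and so is the set admitting one with $H\leq A_\rw$. These sets are nonempty and cover $[\zeta_0,\zeta_1]$, so they intersect. Fix $\zeta$ in the intersection. Then some mixture of at most two maximizers makes the averages of $H$ and $A_\rw$ both equal to $R^*$. With $\beta=0$ and $p=q=P$, these are the averages of $A_k+g_k+r_k$ for $k=\rs$ and $k=\rw$.

\medskip\noindent\emph{Step 3: a binary common layer.}
Fix a maximizer $\rho$ with positive weight in this mixture. Let $X_2=\rho_1X_1+\rho_2S+X$, with $X_1\sim\mathcal N(0,1)$, $S$ and $X\sim\mathcal N(0,P)$ independent. Write $\tilde Y_k=X+d_kS+N_k$. In Lemma \ref{lem:code} take $U_\rw$ constant and
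\[
U_\rs=X+\frac P{P+\sigma_\rs}d_\rs S,\qquad \Pr\{T=\pm1|X_1,X,S\}=\frac{1\pm\epsilon f(X,S)}2,
\]
where $f$ is bounded and centered. For each observation $O$ used below, $I(T;O)=\frac{\epsilon^2}2\|\E[f|O]\|^2+O(\epsilon^4)$. By the chain rule and Costa's identity,
\[
g_\rs+r_\rs=\Gamma(P/\sigma_\rs)+I(T;U_\rs\tilde Y_\rs)-I(T;U_\rs S).
\]
Since $f$ is a function of $(U_\rs,S)$, we obtain
\begin{equation}\label{eq:pert}
g_\rs+r_\rs=\Gamma(P/\sigma_\rs)-\tfrac{\epsilon^2}2\Lambda_\rs+O(\epsilon^4),\qquad
g_\rw+r_\rw=\tfrac{\epsilon^2}2\Lambda_\rw+O(\epsilon^4),
\end{equation}
where
\[
\Lambda_\rs=\|f-\E[f|U_\rs\tilde Y_\rs]\|^2,\qquad \Lambda_\rw=\|\E[f|\tilde Y_\rw]\|^2-\|\E[f|S]\|^2 .
\]

We claim that $f$ can be chosen with $\kappa\Lambda_\rw>\Lambda_\rs$. Both forms are continuous on $L^2$, so it suffices to find a centered square integrable $f$. Let $h_m$ be the orthonormal Hermite polynomial of degree $m$. For standard jointly Gaussian $G,G'$ with correlation $\chi$, we have $\E[h_m(G)|G']=\chi^mh_m(G')$. Let $\chi\neq0$ be the correlation of $U_\rs$ and $S$, and take
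\[
f=h_m(S)-\chi^{-m}h_m(U_\rs/\|U_\rs\|),\qquad m=\lceil L^{3/2}\rceil .
\]
Then $\E[f|S]=0$. Also $\Lambda_\rs\leq1$, because the second term is a function of $U_\rs$. Computing the correlations of $\tilde Y_\rw$ with $S$ and with $U_\rs$ gives
\[
\Lambda_\rw=\Big(\frac{d_\rw^2}{P+d_\rw^2+\sigma_\rw}\Big)^m\bigg[1-\Big(1+\frac{P+\sigma_\rs}{d_\rs d_\rw}\Big)^m\bigg]^2 .
\]
The first base is $1-O(L^{-2})$. The second is positive and at most $1-K_3/L$ for a constant $K_3>0$, because $d_\rs$ is negative and bounded. Hence $\Lambda_\rw\to1$, and the claim holds for large $L$ since $\kappa>1$. We now fix $L$, the corresponding $\zeta$, and a bounded $f$ that satisfies the claim.

\medskip\noindent\emph{Step 4: increasing both rates.}
Choose $\lambda$ with $\Lambda_\rs/\kappa<\lambda<\Lambda_\rw$. The maximizer $\rho$ is interior, so $\nabla H=-\kappa\nabla A_\rw$ there. Moreover
\[
A_\rw=\Gamma\Big(\frac{(b_\rw+\rho_1)^2}{P_2-\rho_1^2+L^2+2L\rho_2+\sigma_\rw}\Big)
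\]
has a nonzero derivative in $\rho_2$. Thus a shift of $\rho_2$ by a suitable multiple of $\epsilon^2$ changes $(H,A_\rw)$ by $\frac{\epsilon^2}2(\kappa\lambda,-\lambda)+O(\epsilon^4)$.

Divide the time assigned to $\rho$ into two halves. In one half use the shifted Gaussian scheme, and in the other use the scheme of Step 3. By \eqref{eq:pert}, the averages of $A_k+g_k+r_k$ for $k=\rs,\rw$ change by a fixed positive multiple of
\[
\epsilon^2(\kappa\lambda-\Lambda_\rs,\ \Lambda_\rw-\lambda)+O(\epsilon^4).
\]
For small $\epsilon$ both averages exceed $R^*$. The averages of $r_2$ and of $g_2+r_2$ are nonnegative, since $r_\rw=0$ and $g_\rw\geq0$, while $r_\rs$ and $g_\rs+r_\rs$ have positive limits as $\epsilon\to0$. Lemma \ref{lem:code} therefore gives an achievable pair $(R_1,0)$ with $R_1>R^*$.

\end{document}
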